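\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ru}{\mathcal{R}}
\newcommand{\tail}{\overline{\Pi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\Large\bf Optimal Investment in a State-Dependent Dual Risk Model\\
with Controlled Gains and a Market Index
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
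\end{center}

\begin{abstract}
In a dual risk model, a company pays its costs continuously and earns its gains in
random lumps. For wealth-dependent coefficients, Fahim and Zhu found the spending on
research and development that minimizes the ruin probability, provided that spending
affects only the frequency of the gains and that no risky asset is available. We remove
both restrictions. Without a risky asset, for measurable coefficients satisfying local
bounds and a tightness condition, we obtain the minimal ruin probability by a monotone
iteration and determine when the optimal choice can be read off from the coefficients
at the current wealth. With unconstrained investment in a market index, for continuous
coefficients, gains of finite mean and a coercive cost, we reduce the problem to one
integral equation and prove that it is solvable. This gives the minimal ruin probability
and a necessary and sufficient condition for certain ruin. If the coefficients are also
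H\"older continuous in wealth with exponent above $1/2$, the value function is $C^2$ and
we obtain an optimal feedback strategy. At exponent $1/2$, the $C^2$ regularity can fail.
\end{abstract}

\section{Introduction}

An insurer in the Cram\'er--Lundberg model collects premiums at a constant rate and pays
claims that form a compound Poisson process. Reversing both signs gives the dual risk model
\begin{equation}
dX_t=-\rho\,dt+dJ_t,\qquad X_0=x>0,
\end{equation}
where $\rho>0$ is a running cost and the compound Poisson process $J$ adds up the gains.
It describes a company that lives on occasional discoveries. Avanzi et al.\ \cite{AGS} and
Afonso et al.\ \cite{ACR} studied its dividend problems. Zhu \cite{Zhu} let the cost and the
arrival rate depend on the wealth, and computed the ruin probability for exponential gains.
Marciniak and Palmowski \cite{MP} treated dividends under a wealth-dependent cost.

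Fahim and Zhu \cite{FZ} asked how much such a company should spend on research and
development (R\&D). In their model, spending at rate $c$ raises the cost to $\rho(x)+c$ and
the arrival rate of the gains to $F(x,c)$. Their main theorem \cite[Theorem~1]{FZ} states that
the rule
\begin{equation}\label{eq:FZrule}
C^0(x)\in\argmin_{c\ge0}\frac{\rho(x)+c}{F(x,c)}
\end{equation}
minimizes the ruin probability whenever the minimum exists. The proof changes the clock so
that gains arrive at unit rate. It needs the size of the gains to be unaffected by the
control, and it breaks down once the company holds a risky asset. A market index is treated
in \cite{FZ} only for constant coefficients with $F=\lambda+\delta c^\gamma$, where the value
function is exponential. For state-dependent coefficients, a formula for the value is given
there only for exponential gains.

Minimizing a ruin probability by investment is a well-developed subject. Pestien and
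Sudderth \cite{PS} showed that a diffusion should be run so as to maximize the ratio of
drift to variance. B\"auerle and Bayraktar \cite{BB} proved this by a time change. Browne
\cite{Browne} solved the problem of an investor with a fixed liability. Hipp and Plum
\cite{HP1,HP2} solved the investment problem in the Cram\'er--Lundberg model, including
state-dependent income, and Schmidli \cite{Schmidli} added reinsurance. In those insurance
models the jumps are downward, so the Hamilton--Jacobi--Bellman equation can be integrated
starting from zero wealth. In the dual model, the equation at level $x$ involves the value
function above $x$, and there is no such starting point. Belkina et al.\ \cite{BKK} considered
optimal portfolio choice in a dual model of pension insurance and analyzed its Bellman
equation for exponential gains. Promyslov \cite{Pr1,Pr2} recently studied the ruin equation
of the dual model when a fixed fraction of the wealth is invested. We are not aware of a
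solution of the state-dependent problem with a market index and general gains.

In this paper, R\&D may change both the frequency and the size of the gains. We prove the
following results.
\begin{enumerate}
\item Without the index, we find the minimal ruin probability and, when it is less than one,
all optimal strategies (Theorem~\ref{thm:nomarket}). The coefficients need only be measurable
and satisfy local bounds and a tightness condition. No monotonicity, moment or attainment
assumption is made. The rule \eqref{eq:FZrule} is a special case, and
Proposition~\ref{prop:local} identifies the condition under which a local rule remains optimal.
\item With the index, we solve the state-dependent problem for continuous coefficients,
gains of finite mean and a coercive cost (Theorem~\ref{thm:market}, our main result). We obtain
the value, an exact criterion for certain ruin, and strategies that are optimal up to any
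prescribed relative error. Under a one-sided H\"older condition, we obtain an optimal
feedback strategy.
\item Under the same assumptions, including the H\"older condition, the index lowers the
optimal R\&D spending in the model of \cite{FZ} at every wealth level. The decrease is strict
if the minimum in \eqref{eq:FZrule} is interior and $F$ is differentiable there
(Corollary~\ref{cor:crowd}). In a model with linearly growing coefficients, we find a sharp
threshold between certain ruin and power-law decay (Example~\ref{ex:linear}).
\end{enumerate}
As in \cite{FZ}, positions in the index are unconstrained and there is no discounting.

Several ideas come from earlier work. Without control and without the index, the wealth is a
time change of the contour process of a splitting tree, and ruin is extinction; see Lambert
\cite{Lambert}, and Cloez and Henry \cite{CH} for the inhomogeneous case and its scale function.
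The iteration in Section~\ref{sec:min} is a controlled version of the usual iteration for
extinction probabilities. Treating the marginal value of wealth as a coordinate is in the
spirit of the convex duality used by Bayraktar and Young \cite{BY}. The verification arguments
follow the standard martingale method. The main new steps are a Stieltjes form of the
equation, its solution by a fixed point argument along the graph of the unknown function,
and an interpolation that produces nearly optimal strategies without smoothness.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:min} treats R\&D alone, and
Section~\ref{sec:market} adds the market index. Section~\ref{sec:examples} contains
consequences and examples.

\section{A Dual Risk Model with Controlled Gains}\label{sec:model}

Let $\U$ be a nonempty Borel subset of a Euclidean space. Its elements are called R\&D
programs. At wealth $x\ge0$ and under program $c$, costs are paid at rate
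$r(x,c)\in(0,\infty)$, and gains with size in $dy$ arrive at rate $\Pi(x,c,dy)$. Here $r$ is
Borel and $\Pi$ is a Borel kernel of finite measures on $(0,\infty)$. We write
$\tail(x,c,y):=\Pi(x,c,(y,\infty))$. The model of \cite{FZ} is
\begin{equation}\label{eq:FZmodel}
r(x,c)=\rho(x)+c,\qquad \Pi(x,c,dy)=F(x,c)\,p(dy),
\end{equation}
where $\rho,F>0$, $p$ is a probability measure, and $\U=[0,\infty)$, or $\U=[0,M]$ under a
budget cap. The following assumption is in force throughout.

\medskip\noindent
\textbf{(A1)} For every $b\ge0$, we have $\displaystyle\inf_{x\le b,\,c\in\U}r(x,c)>0$ and
$\displaystyle\Theta_b:=\sup_{x\le b,\,c\in\U}\frac{\tail(x,c,0)}{r(x,c)}<\infty$.
\medskip

The market index is a geometric Brownian motion with drift $\mu>0$ and volatility $\sigma>0$.
We put $\kappa:=\mu^2/(2\sigma^2)$. If the company runs program $C_t$ and holds the amount
$A_t\in\mathbb{R}$ in the index, then
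\begin{equation}\label{eq:X}
dX_t=-r(X_{t-},C_t)\,dt+\int_0^\infty y\,N(dt,dy)+A_t(\mu\,dt+\sigma\,dW_t),\qquad X_0=x>0,
\end{equation}
where $W$ is a Brownian motion and the marked point process $N$ has compensator
$\Pi(X_{t-},C_t,dy)\,dt$. Define
\[
\tau:=\inf\{t:X_t\le0\},\quad \tau_b:=\inf\{t:X_t>b\},\quad
\zeta_b:=\tau\wedge\tau_b,\quad \zeta:=\lim_{b\to\infty}\zeta_b .
\]
A \emph{strategy} consists of a filtered probability space satisfying the usual conditions
and carrying $W$, $N$, $X$ and predictable processes $C$, $A$, such that for every $b>x$,
equation \eqref{eq:X} holds on $[0,\zeta_b]$ and
$\int_0^{t\wedge\zeta_b}(r(X_s,C_s)+A_s^2)\,ds<\infty$ a.s.\ for all $t$. This class contains the
strategies of \cite{FZ}, where $C$ is bounded. \emph{Ruin} is the event
$\Ru:=\bigcup_b\{\tau<\tau_b\}$, which is $\{\tau<\infty\}$ when the wealth does not explode.
The two value functions are
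\begin{equation}
V_0(x):=\inf_{C,\;A\equiv0}\PP_x(\Ru),\qquad V(x):=\inf_{C,\,A}\PP_x(\Ru),
\end{equation}
with $V_0(0)=V(0)=1$.

We use Borel feedback strategies $C_t=C(X_{t-})$, $A_t=A(X_{t-})$ of two kinds. Both are
constructed one gain at a time. In the first kind, $A\equiv0$. Between gains the wealth then
descends from $x$ to $z$ in time $\int_z^x dv/r(v,C(v))$. Each descent from a point of $(0,b]$
ends in ruin with probability at least $e^{-b\Theta_b}$, so finitely many gains occur before
$\zeta_b$. In the second kind, $A$, $1/A$ and $r(\cdot,C(\cdot))$ are locally bounded. Between gains
the wealth then solves a one-dimensional equation with locally bounded coefficients and
locally nondegenerate volatility. Such an equation has a weak solution up to explosion,
unique in law \cite[Theorem~5.5.15]{KS}, and the rate of the gains is locally bounded by (A1).

\begin{lemma}\label{lem:exit}
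For every strategy and every $b>x$, we have $\E[\zeta_b]<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
Before $\zeta_b$, the drift of $e^{-kX_t}$ is at least
\[
e^{-kX_t}\left[kr-k\mu A_t+\tfrac12k^2\sigma^2A_t^2-\Theta_b r\right]
\ge e^{-kX_t}\left[(k-\Theta_b)r-\kappa\right],\qquad r=r(X_t,C_t).
\]
For $k$ large, (A1) makes this at least $e^{-kb}$. Since $0\le e^{-kX_t}\le1$ on $[0,\zeta_b]$,
localization gives $\E[\zeta_b]\le e^{kb}$.
\end{proof}

Thus exactly one of the events $\{\tau<\tau_b\}$ and $\{\tau_b<\tau\}$ occurs a.s. On the first
one $X_{\zeta_b}=0$, because there are no downward jumps.

\section{Minimizing the Ruin Probability}\label{sec:min}

In this section $A\equiv0$, and we make a tightness assumption.

\medskip\noindent
\textbf{(A2)} For every $x$, we have $\sup_{c\in\U}\tail(x,c,y)/r(x,c)\to0$ as $y\to\infty$.
\medskip

For a Lebesgue measurable function $f:[0,\infty)\to[0,\infty]$, define
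\begin{equation}\label{eq:T}
Q_f(x,c):=\frac{1}{r(x,c)}\int_0^\infty\left(1-e^{-\int_x^{x+y}f}\right)\Pi(x,c,dy),
\qquad \T f(x):=\sup_{c\in\U}Q_f(x,c).
\end{equation}
The function $Q_f$ is Borel. We recall that a Borel subset of $[0,\infty)\times\U$ has a
universally measurable projection, over which it admits a universally measurable selection
\cite[Section~7.6 and Proposition~7.49]{BS}. In particular, $\T f$ is Lebesgue measurable.
A selection can be made Borel by changing it on a Lebesgue null set.

\begin{theorem}\label{thm:nomarket}
Assume (A1) and (A2). Let $h_0\equiv\infty$ and $h_{n+1}=\T h_n$. Then $h_n$ decreases to the
largest solution $h$ of $h=\T h$, and the following statements hold.

(i) The minimal ruin probability is
\begin{equation}
V_0(x)=\exp\left(-\int_0^xh(z)\,dz\right).
\end{equation}
For every $\eps\in(0,1)$, there is a feedback strategy with $\PP_x(\Ru)\le V_0(x)^{1-\eps}$ for all $x$.

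(ii) Either $h\equiv0$, or $h$ is the only solution with $\int_0^\infty h=\infty$. In the second
case, a strategy is optimal if and only if, almost surely,
$Q_h(X_t,C_t)=h(X_t)$ for a.e.\ $t<\zeta$. An optimal feedback strategy exists if the supremum
defining $\T h(x)$ is attained for a.e.\ $x$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nomarket}]
\emph{Step 1: the equation.} The map $\T$ preserves order, and $\T f\le\Theta_b$ on $[0,b]$.
Hence $h_n$ decreases to a locally bounded function $h$. Suppose that $f_n\downarrow f$, and that on
each bounded interval $f_n$ is bounded for large $n$. For each $L>0$ and large $n$,
\begin{equation}\label{eq:Tcont}
0\le\T f_n(x)-\T f(x)\le\Theta_x\int_x^{x+L}(f_n-f)+\sup_c\frac{\tail(x,c,L)}{r(x,c)} .
\end{equation}
By (A2), $\T f_n\to\T f$. Therefore $h=\T h$. By induction, every solution lies below every $h_n$.

\emph{Step 2: an identity.} Let $f$ be bounded on $[0,b]$, and put $w_f(x):=\exp(-\int_0^xf)$.
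Between gains, $X$ is absolutely continuous with a.e.\ strictly negative derivative. It
therefore spends no time in Lebesgue null sets, and the chain rule applies to $w_f$, which is
Lipschitz on $[0,b]$. Compensating the jumps, we get
\begin{equation}\label{eq:id0}
\E\left[w_f(X_{\zeta_b})\right]=w_f(x)
+\E\int_0^{\zeta_b}w_f(X_s)\,r(X_s,C_s)\left[f(X_s)-Q_f(X_s,C_s)\right]ds
\end{equation}
whenever the integrand has a constant sign. This follows by localization, the boundedness of
$w_f$, and monotone convergence.

\emph{Step 3: the lower bound.} Let $\T_bf$ equal $\T f$ on $[0,b]$ and $\infty$ on $(b,\infty)$. The
iterates of $\T_b$ started from $\infty$ decrease to a function $h^b$. For these iterates and
$x\le b$, the middle term of \eqref{eq:Tcont} is at most $\Theta_b\int_0^b(f_n-f)$. So
$h^b=\T_bh^b$. The functions $h^b$ decrease in $b$. By Step 1, their limit solves $f=\T f$ and
hence is at most $h$.

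Take $f=h^b$ in \eqref{eq:id0}. The integrand is nonnegative. The level $b$ can be exceeded only
by a jump, and $w_f=0$ on $(b,\infty)$. Hence $\PP_x(\tau<\tau_b)\ge w_{h^b}(x)$. Letting
$b\to\infty$ gives $\PP_x(\Ru)\ge w_h(x)$ for every strategy.

\emph{Step 4: the upper bound.} Let $f=(1-\eps)h$. For $v\in[0,1]$, Taylor's formula gives
$1-(1-v)^{1-\eps}\ge(1-\eps)v+\frac12\eps(1-\eps)v^2$. Apply this with
$v=1-e^{-\int_x^{x+y}h}$ and use the Cauchy--Schwarz inequality. Where $h(x)>0$, we obtain
\[
Q_f(x,c)\ge(1-\eps)Q_h(x,c)+\frac{\eps(1-\eps)}{2\Theta_x}Q_h(x,c)^2,
\]
and so $\T f(x)>f(x)$. Where $h(x)=0$, every $c$ satisfies $Q_f(x,c)\ge f(x)$. After replacing
$f$ by a Borel version, we can select a Borel function $C$ with $Q_f(x,C(x))\ge f(x)$ for
a.e.\ $x$. Under this feedback the integrand in \eqref{eq:id0} is nonpositive. Thus
$\PP_x(\tau<\tau_b)\le w_f(x)=w_h(x)^{1-\eps}$ for all $b$, which proves (i).

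\emph{Step 5: proof of (ii).} If $h=0$ a.e.\ on some $(x_0,\infty)$, then
$h(x)\le\Theta_{x_0}\int_x^{x_0}h$ for $x\le x_0$, and Gronwall's lemma gives $h\equiv0$. Suppose now
that $h\not\equiv0$ and $a:=w_h(\infty)>0$. Then $w_h>a$ everywhere. The function
$f:=hw_h/(w_h-a)$ satisfies $w_f=(w_h-a)/(1-a)$, and hence
\[
\T f=\frac{w_h}{w_h-a}\,\T h=f .
\]
Since $f>h$ wherever $h>0$, this contradicts maximality. So $\int_0^\infty h=\infty$.

Finally, let $f$ be any solution with $\int_0^\infty f=\infty$. Letting $b\to\infty$ in
\eqref{eq:id0} gives
\begin{equation}\label{eq:gap0}
\PP_x(\Ru)=w_f(x)+\E\int_0^{\zeta}w_f(X_s)\,r(X_s,C_s)\left[f(X_s)-Q_f(X_s,C_s)\right]ds\ge w_f(x).
\end{equation}
Thus $w_h\ge w_f$. As $f\le h$, we have $f=h$ a.e., and then everywhere by the equation.
The remaining assertions follow from \eqref{eq:gap0} with $f=h$ and measurable selection.
\end{proof}

\subsection{The Case of a Fixed Gain Distribution}

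\begin{corollary}\label{cor:FZ}
In the model \eqref{eq:FZmodel}, assume (A1), and put $\theta(x):=\sup_cF(x,c)/(\rho(x)+c)$.
Then $V_0(x)=\exp(-\int_0^xh)$, where $h$ is the largest solution of
\[
h(x)=\theta(x)\int_0^\infty\left(1-e^{-\int_x^{x+y}h}\right)p(dy).
\]
Every strategy under which $C_t$ minimizes $(\rho(X_t)+c)/F(X_t,c)$ for a.e.\ $t$ is optimal.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:FZ}]
Here (A2) is automatic, and $Q_h(x,c)$ is $F(x,c)/(\rho(x)+c)$ times a factor that does not
depend on $c$. Apply Theorem~\ref{thm:nomarket}.
\end{proof}

This contains \cite[Theorem~1]{FZ}. Indeed, there $\rho$ and $F$ are positive and increasing,
and the minimum in \eqref{eq:FZrule} exists. Hence $\Theta_b\le\theta(b)\rho(b)/\rho(0)<\infty$,
and (A1) holds.

\subsection{A Criterion for Local Rules}

The rule \eqref{eq:FZrule} uses only the coefficients at the current wealth. To see how far this
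extends, apply Fubini's theorem to write
\begin{equation}\label{eq:Qtail}
Q_h(x,c)=\int_0^\infty\frac{\tail(x,c,y)}{r(x,c)}\,h(x+y)\,e^{-\int_x^{x+y}h}\,dy .
\end{equation}
If one program maximizes $\tail(x,c,y)/r(x,c)$ for all $y$ at once, then it maximizes
$Q_h(x,\cdot)$, whatever the coefficients at other levels are. This condition cannot be weakened.

\begin{proposition}\label{prop:local}
Fix $x_0>0$, $c^*\in\U$, and wealth-independent coefficients $r(c)$, $\Pi(c,dy)$ satisfying (A1)
and (A2). The following are equivalent.

(a) $\tail(c^*,y)/r(c^*)\ge\tail(c,y)/r(c)$ for all $c\in\U$ and $y>0$.

(b) In every model that satisfies (A1) and (A2) and has these coefficients on $[0,x_0]$, the
program $c^*$ maximizes $Q_h(x,\cdot)$ for a.e.\ $x\le x_0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By \eqref{eq:Qtail}, (a) implies (b). Suppose that (a) fails for some $c$ and $y_0$. For
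$\eps\in(0,1)$, let $k=\eps$ on $(x_0,x_0+y_0]$ and $k=1/\eps$ on $(x_0+y_0,\infty)$. At levels
$x>x_0$, give every program the cost $1$, and let gains of size $1$ arrive at the bounded rate
$k(x)/(1-e^{-\int_x^{x+1}k})$. Then $k=\T k$ on $(x_0,\infty)$. On this half-line the iterates $h_n$
depend only on the coefficients there. So Theorem~\ref{thm:nomarket}(ii), applied to the model
shifted by $x_0$, gives $h=k$ on $(x_0,\infty)$.

By \eqref{eq:T}, $Q_h(x_0,c')\to\tail(c',y_0)/r(c')$ as $\eps\to0$, for each $c'\in\U$. Thus
$Q_h(x_0,c)>Q_h(x_0,c^*)$ for some $\eps$. Both $Q_h(\cdot,c)$ and $Q_h(\cdot,c^*)$ are continuous on
$[0,x_0]$, so the strict inequality holds on an interval, and (b) fails.
\end{proof}

\section{Investing in a Market Index}\label{sec:market}

We now allow arbitrary positions $A$. Let $m(x,c):=\int_0^\infty\tail(x,c,y)\,dy$ be the expected
gain per unit time. We replace (A2) by the following assumption.

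\medskip\noindent
\textbf{(A3)} The set $\U$ is closed, $r$ is continuous, and $(x,c)\mapsto\tail(x,c,\cdot)$ is continuous
with values in $L^1(0,\infty)$. Moreover, $r(x,c)-m(x,c)\to\infty$ as $|c|\to\infty$ in $\U$,
uniformly for $x$ in bounded sets.
\medskip

For some statements we also need a one-sided H\"older condition.

\medskip\noindent
\textbf{(A4)} For every $x\ge0$ and $c\in\U$, as $z\downarrow0$,
\[
\big(r(x+z,c)-r(x,c)\big)^++\int_0^\infty\big(\tail(x,c,y)-\tail(x+z,c,y)\big)^+dy=o(\sqrt z).
\]

In the model \eqref{eq:FZmodel}, (A1) and (A3) hold if $\rho$ and $F$ are continuous, $p$ has finite
mean, and either $\U=[0,M]$ or $F(x,c)/c\to0$ as $c\to\infty$, locally uniformly in $x$. Condition
(A4) then holds if $\rho$ is locally H\"older with exponent above $1/2$, and each $F(\cdot,c)$ is either
nondecreasing or has the same regularity. For any continuous $F$, the infimum over strategies
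with bounded $C$ is the limit, as $M\to\infty$, of the values for $\U=[0,M]$.

For a continuous nondecreasing function $\ell$ on $[0,\infty)$ with $\ell(0)=0$, define
\begin{align}
G_\ell(x,c)&:=\int_0^\infty\tail(x,c,y)\,e^{\ell(x)-\ell(x+y)}\,dy,\qquad
S_\ell(x):=\int_0^xe^{-\ell(z)}\,dz,\\
H_\ell(x)&:=\min_{c\in\U}\left\{r(x,c)-G_\ell(x,c)\right\}.\label{eq:H}
\end{align}
If $V'$ is proportional to $-e^{-\ell}$, then $G_\ell$ is the value of the incoming gains in units of
current wealth, and $H_\ell$ is the smallest running cost net of this value. Formally, the
Hamilton--Jacobi--Bellman equation becomes $H_\ell\,\ell'=\kappa$. Since $\ell$ need not be
differentiable, we use the Stieltjes form
\begin{equation}\label{eq:main}
\int_0^xH_\ell(z)\,d\ell(z)=\kappa x\qquad\text{for all }x\ge0 .
\end{equation}
A \emph{solution} always means a continuous nondecreasing function with $\ell(0)=0$.

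\begin{theorem}\label{thm:market}
Assume (A1) and (A3). Then \eqref{eq:main} has a solution, and every solution $\ell$ has the
following properties.

(i) If $S_\ell(\infty)=\infty$, then ruin is certain under every strategy. Otherwise, $\ell$ is the only
solution, and
\begin{equation}\label{eq:V}
V(x)=\frac{\int_x^\infty e^{-\ell(z)}\,dz}{\int_0^\infty e^{-\ell(z)}\,dz}.
\end{equation}

(ii) For every $\eps>0$, there is a feedback strategy, with $A(\cdot)$ piecewise constant, such that
$\PP_x(\Ru)\le(1+\eps)V(x)$ for all $x$.

(iii) Assume (A4) as well. Then $H_\ell>0$, $\ell'=\kappa/H_\ell$, and $V\in C^2[0,\infty)$. The feedback
strategy
\begin{equation}\label{eq:opt}
C^*(x)\in\argmin_{c\in\U}\left\{r(x,c)-G_\ell(x,c)\right\},\qquad A^*(x)=\frac{2H_\ell(x)}{\mu},
\end{equation}
with $C^*$ Borel, is optimal. If $S_\ell(\infty)<\infty$, then every optimal strategy satisfies
\eqref{eq:opt}, almost surely, for a.e.\ $t<\zeta$.
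\end{theorem}

So the expected return $\mu A^*$ on the index position is twice the net cost $H_\ell$. For a model
without jumps, this relation appears in Browne \cite{Browne}. The proof of
Theorem~\ref{thm:market} takes up the rest of this section, where (A1) and (A3) are assumed.

\subsection{Solving the Equation}

For a measurable function $q:(0,\infty)\to[0,1]$, put
\[
\mathcal{H}(x,q):=\min_{c\in\U}\left\{r(x,c)-\int_0^\infty\tail(x,c,y)\,q(y)\,dy\right\}.
\]
The expression in braces is continuous in $c$ and lies between $r-m$ and $r$. By (A3), for $x\le b$
its minimizers exist and lie in a compact set $\U_b$ that does not depend on $q$. Let $M_b$ be the
maximum of $m$ over $[0,b]\times\U_b$. Then $\mathcal{H}$ is nonincreasing in $q$, and
\begin{gather}
|\mathcal{H}(x,q)-\mathcal{H}(x,q')|\le M_b\|q-q'\|_\infty\qquad\text{for }x\le b,\label{eq:Lip}\\
\mathcal{H}(x_n,q_n)\to\mathcal{H}(x,q)\qquad\text{if }x_n\to x\text{ and }q_n\to q\text{ a.e.}\label{eq:Hcont}
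\end{gather}
For \eqref{eq:Hcont}, note that the expression in braces converges along any sequence $c_n\to c$,
by $L^1$ continuity and dominated convergence, and use the compactness of $\U_b$. In the same
way, $G_\ell$ and $H_\ell$ are continuous. The minimum in \eqref{eq:H} has a locally bounded Borel
minimizer, for instance the lexicographically smallest one.

\begin{lemma}\label{lem:exist}
Equation \eqref{eq:main} has a solution.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We parametrize the graph of $\ell$ by $s=x+\ell(x)$ and look for $x=\chi(s)$. Let $\mathcal{K}$ be the set
of nondecreasing $1$-Lipschitz functions $\chi$ on $[0,\infty)$ with $\chi(0)=0$. It is convex, and it is
compact for locally uniform convergence. For $\chi\in\mathcal{K}$, put
$\chi^{-1}(z):=\inf\{s:\chi(s)>z\}\in[0,\infty]$, and define
\[
q_{\chi,s}(y):=\exp\left(s+y-\chi^{-1}(\chi(s)+y)\right),\qquad
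\eta_\chi(s):=\mathcal{H}(\chi(s),q_{\chi,s}).
\]
The Lipschitz property gives $\chi^{-1}(\chi(s)+y)\ge s+y$, so $0\le q_{\chi,s}\le1$.

Let $\chi_n\to\chi$ in $\mathcal{K}$ and $z_n\to z>0$. If $\chi$ takes the value $z$ at most once, then
$\chi_n^{-1}(z_n)\to\chi^{-1}(z)$ in $[0,\infty]$. This excludes only countably many $z$. Hence
$q_{\chi_n,s_n}\to q_{\chi,s}$ a.e.\ whenever $s_n\to s$. By \eqref{eq:Hcont}, $\eta_\chi(s)$ is jointly
continuous in $(\chi,s)$. By dominated convergence, the map that sends $\chi$ to
$\int_0^{\cdot}\eta_\chi^+/(\kappa+\eta_\chi^+)$ is continuous from $\mathcal{K}$ into itself. The
Schauder--Tychonoff theorem provides a fixed point $\chi$. Writing $\eta=\eta_\chi$, we have
\begin{equation}\label{eq:chi}
\chi'(s)=\frac{\eta(s)^+}{\kappa+\eta(s)^+},\qquad s\ge0 .
\end{equation}

The function $\chi$ is unbounded. Otherwise $\chi(s)\to\bar x<\infty$ and $q_{\chi,s}\to0$ pointwise
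as $s\to\infty$. Then $\eta(s)\to\min_cr(\bar x,c)>0$, so $\chi'$ has a positive limit, which is impossible.

The function $\chi$ is also strictly increasing. Otherwise it has a maximal interval of constancy
$[s_1,s_2]$ with $s_1<s_2<\infty$, on which $\eta\le0$. Let $\bar x=\chi(s_1)$, and let $c$ be a minimizer
for $\eta(s_1)$. Then $\int\tail(\bar x,c,y)q_{\chi,s_1}(y)\,dy\ge r(\bar x,c)$. Since
$q_{\chi,s_2}=e^{s_2-s_1}q_{\chi,s_1}$, we get
\[
\eta(s_2)\le r(\bar x,c)\left(1-e^{s_2-s_1}\right)<0 .
\]
By continuity and \eqref{eq:chi}, $\chi$ is constant near $s_2$, contrary to maximality.

It follows that $\eta\ge0$ everywhere, and that $\chi$ is a homeomorphism of $[0,\infty)$. The function
$\ell(x):=\chi^{-1}(x)-x$ is continuous and nondecreasing, with $\ell(0)=0$. For $x=\chi(s)$ we have
$q_{\chi,s}(y)=e^{\ell(x)-\ell(x+y)}$, and so $\eta(s)=H_\ell(x)$. Finally, $\ell(\chi(s))=s-\chi(s)$, and
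therefore
\[
\int_0^{\chi(s)}H_\ell\,d\ell=\int_0^s\eta\,(1-\chi')\,dv=\int_0^s\frac{\kappa\eta}{\kappa+\eta}\,dv
=\kappa\chi(s).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:positive}
Let $\ell$ be a solution of \eqref{eq:main}. Then $\ell$ is strictly increasing and $H_\ell\ge0$. The set
$\{H_\ell=0\}$ is Lebesgue null, and $d\ell=\kappa\,dx/H_\ell$ on its complement. Under (A4), this set is empty.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
All assertions but the last follow from the identity of measures $H_\ell\,d\ell=\kappa\,dx$ and the
continuity of $H_\ell$. Assume (A4), and suppose that $H_\ell(x)=0$. Let $c$ be a minimizer at $x$, and put
\[
r_0:=r(x,c),\qquad u:=e^{-\ell},\qquad J(z):=\int_0^\infty\tail(x+z,c,y)\,u(x+z+y)\,dy .
\]
Then $J(0)=r_0u(x)$. Since $u$ is decreasing and $0<u\le1$, we have
$\int_0^\infty[u(x+y)-u(x+z+y)]\,dy\le z$. Hence, as $z\downarrow0$,
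\[
J(0)-J(z)\le\tail(x,c,0)\,z+\int_0^\infty\big(\tail(x,c,y)-\tail(x+z,c,y)\big)^+dy=o(\sqrt z).
\]
Using $c$ in \eqref{eq:H} at the level $x+z$, and $e^t\ge1+t$, we find
\[
0\le H_\ell(x+z)\le r(x+z,c)-\frac{J(z)}{u(x+z)}\le o(\sqrt z)-r_0\big(\ell(x+z)-\ell(x)\big).
\]
So both $H_\ell(x+z)$ and $\ell(x+z)-\ell(x)$ are $o(\sqrt z)$. Then
$\kappa z=\int_x^{x+z}H_\ell\,d\ell=o(z)$, which is a contradiction.
\end{proof}

\subsection{A Verification Theorem}

\begin{theorem}[Verification]\label{thm:verif}
(a) If $\ell$ solves \eqref{eq:main}, then every strategy satisfies
$\PP_x(\Ru)\ge1-S_\ell(x)/S_\ell(\infty)$.

(b) Let $\ell(x)=\int_0^xk$, where $k>0$ is Borel and both $k$ and $1/k$ are locally bounded. Suppose that
$kH_\ell\le\kappa$ and $S_\ell(\infty)<\infty$. Let $C$ be a Borel minimizer in \eqref{eq:H}, and let
$A=\mu/(\sigma^2k)$. Under this feedback, $\PP_x(\Ru)\le1-S_\ell(x)/S_\ell(\infty)$.
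\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:verif}]
Write $S=S_\ell$, $G=G_\ell$ and $H=H_\ell$, and put $S(x)=x$ for $x<0$. Then $S$ is concave and $C^1$. We
apply the Meyer--It\^o formula \cite[Chapter~IV, Theorem~70 and Corollary~1]{Protter} to $X$ stopped at
$\zeta_b$, and compensate the jumps. For $t\le\zeta_b$, this gives
\begin{equation}\label{eq:MI}
\begin{split}
S(X_t)=S(x)+\mathcal{M}_t&+\int_0^te^{-\ell(X_s)}\left[\mu A_s-r(X_s,C_s)+G(X_s,C_s)\right]ds\\
&-\frac12\int_0^\infty L^z_t\,e^{-\ell(z)}\,d\ell(z).
\end{split}
\end{equation}
Here $\mathcal{M}$ is a local martingale, and the local times $L^z_t\ge0$ satisfy
\begin{equation}\label{eq:occ}
\int L_t^z\,\varphi(z)\,dz=\int_0^t\varphi(X_s)\,\sigma^2A_s^2\,ds\qquad\text{for Borel }\varphi\ge0 .
\end{equation}
The compensator is finite, because $G\le m$ and $m-r$ is bounded above on $[0,b]\times\U$.

(a) By Lemma~\ref{lem:positive} and \eqref{eq:occ}, $A_s=0$ for a.e.\ $s$ with $H(X_s)=0$. At these times
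the bracket in \eqref{eq:MI} equals $G-r\le0$. The part of the last term of \eqref{eq:MI} that comes from
$\{H=0\}$ is nonincreasing in $t$. On $\{H>0\}$ we use $d\ell=\kappa\,dz/H$ and \eqref{eq:occ}. The drift of
$S(X)$ at times when $H(X_s)>0$ is then
\begin{equation}\label{eq:drift}
e^{-\ell}\left[\mu A-r+G-\frac{\mu^2A^2}{4H}\right]
=-e^{-\ell}\left[(r-G-H)+\frac{(2H-\mu A)^2}{4H}\right]\le0 .
\end{equation}
Thus $S(X_{t\wedge\zeta_b})$ is a nonnegative local supermartingale. By Fatou's lemma and
Lemma~\ref{lem:exit}, $S(x)\ge S(b)\,\PP_x(\tau_b<\tau)$. Now let $b\to\infty$.

(b) The feedback is of the second kind described in Section~\ref{sec:model}. By \eqref{eq:MI} and
\eqref{eq:occ}, the drift of $S(X)$ is
\[
e^{-\ell}\left[\mu A-H-\tfrac12\sigma^2A^2k\right]=e^{-\ell}\left[\frac{\kappa}{k}-H\right]\ge0 .
\]
So $S(X_{t\wedge\zeta_b})$ is a bounded submartingale, and $S(x)\le S(\infty)\,\PP_x(\tau_b<\tau)$. Again let
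$b\to\infty$.
\end{proof}

Part (b) does not apply to a solution for which $H_\ell$ has zeros. The next lemma overcomes this.

\begin{lemma}\label{lem:approx}
Let $\ell$ solve \eqref{eq:main}, and let $\eps\in(0,1)$. There is a continuous, strictly increasing,
piecewise linear function $\tilde\ell$, with $\tilde\ell(0)=0$ and finitely many pieces on bounded sets, such
that $|\tilde\ell-\ell|\le2\eps$ and its right derivative $k$ satisfies $kH_{\tilde\ell}\le\kappa$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We first create some slack. Let $\ell_1:=\ell-\eps(1-e^{-\ell})$. Then $d\ell_1=\omega\,d\ell$, where
$\omega:=1-\eps e^{-\ell}\in(0,1)$. With $K:=H_\ell/\omega$, equation \eqref{eq:main} reads
\begin{equation}\label{eq:K}
K\,d\ell_1=\kappa\,dx .
\end{equation}
The increments of $\ell_1$ are positive and strictly smaller than those of $\ell$. Hence $H_{\ell_1}\le H_\ell$.
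If $H_\ell(x)>0$, this gives $H_{\ell_1}(x)<K(x)$. If $H_\ell(x)=0$, then a minimizer $c$ has
$G_\ell(x,c)=r(x,c)>0$. So $G_{\ell_1}(x,c)>G_\ell(x,c)$, and again $H_{\ell_1}(x)<0=K(x)$. By continuity,
\[
\Delta_n:=\min_{[0,n]}(K-H_{\ell_1})>0\qquad\text{for every }n\ge1 .
\]

Choose a nonincreasing sequence $\delta_n\in(0,\eps]$ with $4M_n\delta_n\le\Delta_n$. Divide each $[n-1,n]$ into
finitely many closed intervals, on each of which $\ell_1$ oscillates by at most $\delta_n$ and $K$ by at most
$\Delta_n/2$. Let $\tilde\ell$ interpolate $\ell_1$ linearly between the endpoints. Then
$|\tilde\ell-\ell_1|\le\delta_n$ on $[n-1,\infty)$. In particular, $|\tilde\ell-\ell|\le2\eps$.

Let $I\subset[n-1,n]$ be one of the intervals, and let $x\in I$. The increments of $\tilde\ell$ and $\ell_1$ over
$[x,x+y]$ differ by at most $2\delta_n$, for every $y$. By \eqref{eq:Lip},
\[
H_{\tilde\ell}(x)\le H_{\ell_1}(x)+2M_n\delta_n\le K(x)-\frac{\Delta_n}{2}\le\min_IK .
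\]
The slope of $\tilde\ell$ on $I$ is $k_I=|I|^{-1}\int_Id\ell_1>0$. By \eqref{eq:K}, $k_I\min_IK\le\kappa$. Therefore
$k_IH_{\tilde\ell}(x)\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
A solution exists by Lemma~\ref{lem:exist}. Let $\ell$ be any solution. If $S_\ell(\infty)=\infty$, then
Theorem~\ref{thm:verif}(a) shows that ruin is certain, so that every strategy is optimal. The other
assertions in this case follow from Lemma~\ref{lem:positive}.

Suppose that $S_\ell(\infty)<\infty$, and let $v(x)$ be the right-hand side of \eqref{eq:V}.
Theorem~\ref{thm:verif}(a) gives $V\ge v$. Apply Theorem~\ref{thm:verif}(b) to the function $\tilde\ell$ of
Lemma~\ref{lem:approx}. This yields a feedback strategy with piecewise constant $A$ and
\[
\PP_x(\Ru)\le\frac{\int_x^\infty e^{-\tilde\ell}}{\int_0^\infty e^{-\tilde\ell}}\le e^{4\eps}v(x)
\qquad\text{for all }x .
\]
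Since $\eps$ is arbitrary, \eqref{eq:V} and (ii) follow. As $V\not\equiv1$, every other solution also has a finite
integral and satisfies \eqref{eq:V}. It must then equal $-\log(V'/V'(0))$. This proves (i).

Under (A4), Lemma~\ref{lem:positive} gives $H_\ell>0$ and $\ell'=\kappa/H_\ell$, so $V\in C^2$. In \eqref{eq:MI}, the
drift is now given by \eqref{eq:drift} at all times. We take expectations, after localization, and let
$b\to\infty$. Since $S_\ell$ is bounded, we obtain for every strategy
\[
\PP_x(\Ru)=V(x)+\frac{1}{S_\ell(\infty)}\,\E\int_0^\zeta e^{-\ell}
\left[(r-G_\ell-H_\ell)+\frac{(2H_\ell-\mu A_s)^2}{4H_\ell}\right]ds,
\]
where the functions are evaluated at $(X_s,C_s)$. Both terms in the bracket are nonnegative, and both
vanish exactly when \eqref{eq:opt} holds. The feedback \eqref{eq:opt} is of the second kind described in
Section~\ref{sec:model}, so it defines a strategy. This proves (iii).
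\end{proof}

\begin{remark}\label{rem:sharp}
In (A4), $o(\sqrt z)$ cannot be replaced by $O(\sqrt z)$. Take a single program with gains of size $1$ arriving at
rate $1$, and let
\[
\ell(x):=x+1+\operatorname{sgn}(x-1)\sqrt{|x-1|},\qquad r(x):=\frac{\kappa}{\ell'(x)}+G_\ell(x),
\]
where $1/\ell'(1)=0$. Here $G_\ell(x)=e^{\ell(x)}\int_x^{x+1}e^{-\ell}$, so $r$ is positive and locally H\"older with
exponent $1/2$. By construction $H_\ell=\kappa/\ell'$, and $\ell$ solves \eqref{eq:main}. Hence \eqref{eq:V} holds, while
$H_\ell(1)=0$ and $V''(1)$ does not exist. The same exponent is critical for the Loewner equation, which has a
similar singularity; see Lind \cite{Lind}.
\end{remark}

\section{Consequences and Examples}\label{sec:examples}

\subsection{The Effect of the Index on Research and Development}

Consider the model \eqref{eq:FZmodel} under (A1), (A3) and (A4), and let $\ell$ solve \eqref{eq:main}. Then
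$G_\ell(x,c)=F(x,c)g(x)$, where
\begin{equation}\label{eq:g}
g(x):=\int_0^\infty p((y,\infty))\,e^{\ell(x)-\ell(x+y)}\,dy>0 .
\end{equation}
Thus the spending $C^*(x)$ in \eqref{eq:opt} minimizes $c-g(x)F(x,c)$.

\begin{corollary}\label{cor:crowd}
In this setting, let $C^0(x)$ minimize $(\rho(x)+c)/F(x,c)$ over $\U$. Then $C^*(x)\le C^0(x)$. The inequality is
strict if $C^0(x)$ is an interior point of $\U$ at which $F(x,\cdot)$ is differentiable.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:crowd}]
We drop $x$ from the notation and put $g_0:=(\rho+C^0)/F(C^0)$. Since $\rho+C^0-gF(C^0)\ge H_\ell>0$, we have
$g<g_0$. Now $C^0$ minimizes $c-g_0F(c)$, and $C^*$ minimizes $c-gF(c)$. Hence
\[
g_0\left[F(C^*)-F(C^0)\right]\le C^*-C^0\le g\left[F(C^*)-F(C^0)\right].
\]
This forces $F(C^*)\le F(C^0)$, and then $C^*\le C^0$. If $C^*=C^0$ at an interior point of differentiability,
then $g_0F'(C^0)=1=gF'(C^0)$, which is impossible.
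\end{proof}

\begin{remark}
Let $\U=[0,\infty)$ and $F(x,c)=\lambda(x)+\delta(x)c^\gamma$, with $\lambda,\delta>0$ and $0<\gamma<1$. Then
$C^*=(\gamma\delta g)^{1/(1-\gamma)}<C^0$ at every level. By Theorem~\ref{thm:market}(iii), unless ruin is certain,
no strategy that keeps the rule \eqref{eq:FZrule} is optimal. For constant coefficients, $\ell(x)=\beta x$ solves
\eqref{eq:main} exactly when $\beta$ solves the equation found in \cite[Section~4.1]{FZ}, and \eqref{eq:opt} is the
strategy found there. The inequality $C^*<C^0$ corrects a comment in \cite[Section~5.1]{FZ}, according to which
the index leaves the R\&D rate unchanged.
\end{remark}

\begin{example}
In the setting of this subsection, let $p$ be exponential with rate $\nu$. Put
$\phi(x,g):=\min_c\{\rho(x)+c-gF(x,c)\}$. Differentiating \eqref{eq:g} gives the scalar equation
\begin{equation}\label{eq:ode}
g'(x)=\nu g(x)-1+\frac{\kappa\,g(x)}{\phi(x,g(x))}.
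\end{equation}
It has exactly one solution on $[0,\infty)$ with $0<g\le1/\nu$ and $\phi(x,g(x))>0$. Existence follows from
Theorem~\ref{thm:market}. For uniqueness, note that $g/\phi(x,g)$ increases in $g$, so a positive difference of two
solutions would grow at least like $e^{\nu x}$. The value is given by Theorem~\ref{thm:market}(i) with
$\ell(x)=\kappa\int_0^xdz/\phi(z,g(z))$. This is the counterpart of \cite[Proposition~3]{FZ} in the presence of the index.
\end{example}

\subsection{An Explicit Test for Certain Ruin}

Let $D(x):=\min_c\{r(x,c)-m(x,c)\}$ be the smallest expected loss per unit time. When the company loses money at
high wealth under every program, the criterion in Theorem~\ref{thm:market} can often be written in terms of $D$ alone.

\begin{corollary}\label{cor:test}
Assume (A1) and (A3), and let $D$ be positive and nondecreasing on $[x_0,\infty)$. Suppose that for each $x\ge x_0$,
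some minimizer $c$ in the definition of $D(x)$ satisfies $\int y^2\,\Pi(x,c,dy)\le m_2(x)$, where
$\int_{x_0}^\infty m_2/D^3<\infty$. Put
\[
I(x):=\int_x^\infty\exp\left(-\kappa\int_{x_0}^y\frac{dz}{D(z)}\right)dy .
\]
If $I(x_0)=\infty$, then $V\equiv1$. Otherwise, $V(x)/I(x)$ tends to a limit in $(0,\infty)$ as $x\to\infty$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $\ell$ solve \eqref{eq:main}, and let $x\ge x_0$. Since $H_\ell\ge D$, we have $\ell'=\kappa/H_\ell\le\kappa/D$ on
$[x_0,\infty)$. Thus $1-e^{\ell(x)-\ell(x+y)}\le\kappa y/D(x)$. Using the given minimizer in \eqref{eq:H}, we get
\[
H_\ell(x)\le D(x)+\frac{\kappa}{D(x)}\int_0^\infty y\,\tail(x,c,y)\,dy\le D(x)+\frac{\kappa\,m_2(x)}{2D(x)} .
\]
Consequently, $0\le\kappa/D-\ell'\le\kappa^2m_2/(2D^3)$. So $\ell(x)-\kappa\int_{x_0}^xdz/D(z)$ has a finite limit, and
Theorem~\ref{thm:market}(i) gives the result.
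\end{proof}

\begin{example}\label{ex:linear}
Consider the model \eqref{eq:FZmodel} with $\U=[0,\infty)$ and
\[
\rho(x)=\rho_0(1+x),\qquad F(x,c)=\lambda_0(1+x)+\delta_0(1+x)^{1-\gamma}c^\gamma,
\]
where $\rho_0,\lambda_0,\delta_0>0$ and $0<\gamma<1$. Let $p$ have mean $m_1$ and a finite second moment. The minimizer for
$D(x)$ is $c=(1+x)(\gamma\delta_0m_1)^{1/(1-\gamma)}$. Hence $m_2(x)=O(1+x)$ and $D(x)=D_0(1+x)$, where
\[
D_0=\rho_0-\lambda_0m_1-\left(\frac1\gamma-1\right)(\gamma\delta_0m_1)^{\frac{1}{1-\gamma}} .
\]
Suppose that $D_0>0$. Without the index, ruin is certain. Indeed, in Corollary~\ref{cor:FZ} the function $\theta$ is a
constant with $\theta m_1\le1$. If $\bar h:=\sup h$ were positive, we would get
$\bar h\le\theta\int(1-e^{-\bar hy})\,p(dy)<\bar h$. With the index, Corollary~\ref{cor:test} shows that
\[
V\equiv1\quad\text{if }\ \frac{\mu^2}{2\sigma^2}\le D_0,\qquad\qquad
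V(x)\sim K_0\,x^{1-\mu^2/(2\sigma^2D_0)}\quad\text{if }\ \frac{\mu^2}{2\sigma^2}>D_0,
\]
as $x\to\infty$, for some $K_0\in(0,\infty)$. Neither behavior occurs for the constant coefficients of
\cite[Section~4]{FZ}, where the index always makes the ruin probability decay at least exponentially.
\end{example}

\end{document}
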